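# A Classification of Nonexpansive Generalized SVDs for Real Matrix Tuples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine all generalizations of the singular value decomposition (SVD) to tuples of real nonsingular matrices that retain two of its properties. First, the data factor into a structured, a diagonal, and an orthogonal matrix, where the structured factor ranges over an arbitrary closed matrix group. Second, the diagonal factor obeys the same relative perturbation bound in the Frobenius norm as the singular values do. Up to block scalings, every such decomposition is a block QR step followed by classical decompositions of the diagonal blocks, and only six kinds of these occur. Existence is decided by whether the solutions of one linear system commute, and the perturbation bound then holds in every unitarily invariant norm. In geometric terms, this classifies the hyperpolar actions of closed groups of congruences on products of real positive definite cones, in every cohomogeneity.

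We then consider networks of rectangular matrices, such as the triplet of the restricted SVD. For classes of networks closed under equivalence, direct sums, and summands, a parameter count is the only obstruction to a decomposition, and the perturbation bound is automatic. Among connected graphs without relations and with at least one orthogonal factor, only certain paths and forks allow blocks of bounded size.

**Key words.** Restricted SVD, generalized SVD, canonical correlation analysis, relative perturbation theory, hyperpolar action, quiver representation

**MSC codes.** 15A23, 15A21, 15A18, 53C35, 16G20

## 1. Introduction

Many tasks in data analysis require one matrix to be studied relative to others, and generalizations of the SVD are the usual tools for this. The quotient SVD [23] treats a matrix pair. The restricted SVD (RSVD) [7, 24] treats a triplet $(A,B,G)$ by writing

$$A=ZD_AW^T,\qquad B=ZD_BU^T,\qquad G=VD_GW^T, \tag{1.1}$$

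with $U,V$ orthogonal, $Z,W$ nonsingular, and $D_A,D_B,D_G$ quasi-diagonal. Gidisu and Hochstenbach [15] base a coupled CUR factorization on (1.1), which they use for feature selection and for filtering correlated noise. Their method inherits its scope from the RSVD: it handles two views, or one noise factor on each side, and the nonorthogonal factors enter its error bounds. This raises the question of which other decompositions could take the place of (1.1).

In this paper, we answer this question for real matrices. We allow the nonorthogonal factors to carry any structure that defines a closed group, and we ask that the diagonal factor be as insensitive to relative perturbations as singular values are. Theorem 3.2 lists all groups for which this is possible. Apart from QR steps and block scalings, the only building blocks are the quotient, product, hyperbolic, and symplectic SVDs and the CS and Takagi decompositions. Theorem 4.1 removes the perturbation assumption for classes of networks of matrices.

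Earlier work in numerical linear algebra has mainly constructed decompositions. De Moor and Zha [8] treat chains of any length. The higher-order generalized SVD [20] treats three or more matrices, but gives up orthogonality. Edelman and Jeong [12] derive 53 factorizations from the generalized Cartan decomposition [13], which starts from groups defined by involutions. We prove a converse for factorizations with one orthogonal side: the involution is forced by the perturbation bound.

The closest classification results come from geometry, where the corresponding group actions are called hyperpolar. Their linear analogues are Dadok's polar representations [6]; see also Lewis [19]. Kollross classified hyperpolar actions on irreducible compact symmetric spaces [16], treated reducible ones [18], and transferred results to reductive algebraic groups on noncompact spaces [17]. For noncompact spaces of higher rank and general groups, classifications are known for actions without singular orbits [1] and for actions of cohomogeneity one [2, 10, 21], which have a single generalized singular value. Theorem 3.2 needs none of these restrictions, and we are not aware of an earlier such classification for $SL_n(\mathbb R)/SO(n)$ with general $n$. The examples on our list arise from the known canonical extension method [2, 11]. Our contribution is that there are no others.

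For networks, we use Gabriel's theorem and the parameter count of Tits [3, 14]. Theorem 4.1 extends the dichotomy of Bondarenko et al. [5] for systems of subspaces to networks with arbitrary relations. The relation-free case, Corollary 4.2, is close to the theory of systems of forms and symmetric quivers [9, 22].

**Outline.** Section 2 defines the decompositions that we study. Section 3 states and proves the classification. Networks are treated in Section 4. Section 5 contains examples, and Section 6 concludes.

## 2. Generalized SVDs

We store a tuple $(T_1,\dots,T_r)$ of real square matrices of fixed sizes as $T=\operatorname{diag}(T_1,\dots,T_r)$. Let $\mathfrak g$ be the space of these tuples and $\mathcal G$ the group of nonsingular ones. We write $\mathfrak a$ and $\mathfrak k$ for the diagonal and the skew-symmetric matrices in $\mathfrak g$, and $\psi(T)$ for the vector of singular values. We put $[X,Y]=XY-YX$. Orthogonal complements refer to the form $\operatorname{tr}(XY)$ on $\mathfrak g$.

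**Definition 2.1.** A closed subgroup $\mathcal H\subseteq\mathcal G$ has a *nonexpansive generalized SVD* if there is a fixed $Z_0\in\mathcal G$ with the following property. Any two tuples $T,\widetilde T\in\mathcal G$ can be factored as

$$T=XZ_0DU^T,\qquad \widetilde T=\widetilde XZ_0\widetilde D\widetilde U^T, \tag{2.1}$$

with $X,\widetilde X\in\mathcal H$, positive diagonal $D,\widetilde D$, and orthogonal $U,\widetilde U$, in such a way that

$$\|\log\widetilde D-\log D\|_F\le\|\log\psi(T^{-1}\widetilde T)\|_2. \tag{2.2}$$

For $r=1$ and the orthogonal group, this is the SVD with its classical relative perturbation bound. For square nonsingular matrices, (1.1) is a factorization of $T=\operatorname{diag}(B,AG^{-1})$ with $\mathcal H=\{\operatorname{diag}(Z,Z)\}$.

By a *change of basis* we mean replacing $\mathcal H$ with $Z^{-1}\mathcal HZ$, where $Z\in\mathcal G$. This lets us assume $Z_0=I$. The Lie algebra of $\mathcal H$ is denoted by $\mathfrak h$.

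It is convenient to pass to $P=TT^T$. Let $\mathcal P$ be the set of symmetric positive definite matrices in $\mathfrak g$, and write $P\sim Q$ if $Q=XPX^T$ for some $X\in\mathcal H$. With $\lambda$ denoting eigenvalues, put

$$\delta(P,Q)=\|\log\lambda(P^{-1}Q)\|_2 .$$

For $Z_0=I$, Definition 2.1 says that for all $P,Q\in\mathcal P$ there are diagonal $D\sim P$ and $\widetilde D\sim Q$ with $\delta(D,\widetilde D)\le\delta(P,Q)$.

The function $\delta$ is the distance of the complete Riemannian metric $\operatorname{tr}(P^{-1}YP^{-1}Y')$, and congruences are isometries [4, Ch. 6]. Every $Q\in\mathcal P$ equals $e^NP$ for a unique $N\in\mathfrak g$ with $NP$ symmetric, and $t\mapsto e^{tN}P$ is the shortest path from $P$ to $Q$. The inner product of $NP$ with the orbit direction $XP+PX^T$ is $2\operatorname{tr}(NX)$. The normal space of the orbit at $P$ is therefore described by

$$\nu_P=\{N\in\mathfrak h^\perp:\ NP\text{ is symmetric}\}. \tag{2.3}$$

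Since $\mathcal H$ is closed, it acts properly, and its orbits are closed embedded submanifolds. We use two standard consequences.

- If $P$ is a point of its orbit nearest to $e^NP$, then $N\in\nu_P$.
- If $N\in\nu_P$ and $t$ is small, then $P$ is the unique point of its orbit nearest to $e^{tN}P$.

## 3. A classification of generalized SVDs and their perturbation properties

### 3.1. The classification

Partition each matrix of the tuple into blocks, using the same partition for rows and columns. Let $\mathfrak l\subseteq\mathfrak g$ consist of the block diagonal matrices and $\mathfrak u\subseteq\mathfrak g$ of the strictly block upper triangular ones.

Table 1 lists involutions $\tau$ acting on one traceless block, or on two traceless blocks of equal size. The two blocks need not belong to the same matrix of the tuple. We use

$$I_{p,q}=\operatorname{diag}(I_p,-I_q),\qquad J=\begin{bmatrix}0&I_q\\-I_q&0\end{bmatrix},\qquad \Pi=\begin{bmatrix}0&I_q&0\\I_q&0&0\\0&0&I_{p-q}\end{bmatrix}.$$

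**Table 1.** The building blocks. The vector $s$ is arbitrary, subject to each block having trace zero.

| Type | Block sizes | $\tau$ | Diagonals with $\tau S=-S$ |
|---|---|---|---|
| QR | $m$ | $Y\mapsto Y$ | $0$ |
| quotient | $m,m$ | $(Y_1,Y_2)\mapsto(Y_2,Y_1)$ | $(s,-s)$ |
| product | $m,m$ | $(Y_1,Y_2)\mapsto(-Y_2^T,-Y_1^T)$ | $(s,s)$ |
| hyperbolic | $p+q$ | $Y\mapsto-I_{p,q}Y^TI_{p,q}$ | $s$ |
| symplectic | $2q$ | $Y\mapsto-JY^TJ^{-1}$ | $(s,s)$ |
| CS | $p+q$, $p\ge q$ | $Y\mapsto\Pi Y\Pi$ | $(s,-s,0)$ |
| Takagi | $2q$ | $Y\mapsto JYJ^{-1}$ | $(s,-s)$ |

The hyperbolic type with $q=0$ is the ordinary SVD. The symplectic type gives Williamson's normal form, and the CS type gives canonical correlations. The Takagi type reduces a real positive definite form by complex linear transformations.

**Definition 3.1.** The algebra $\mathfrak h$ is *standard* if, for some such partition,

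$$\mathfrak h=\mathfrak u\oplus\mathfrak c\oplus\mathfrak h_1\oplus\dots\oplus\mathfrak h_t .$$

Here $\mathfrak c$ is any linear space of matrices in $\mathfrak l$ that are scalar on each block. The diagonal blocks are divided into $t$ singles and pairs, and $\mathfrak h_j$ is the fixed space of an involution from Table 1 on the $j$th of these.

**Theorem 3.2.** *For a closed subgroup $\mathcal H\subseteq\mathcal G$, the following are equivalent.*

(a) *$\mathcal H$ has a nonexpansive generalized SVD.*

(b) *For at least one $P\in\mathcal P$, the matrices in $\nu_P$ commute.*

(c) *After a change of basis, $\mathfrak h$ is standard.*

(d) *For some fixed $Z_0$, any two tuples in $\mathcal G$ have factorizations (2.1) in which the diagonal of $\log\widetilde D-\log D$ is majorized by $\log\psi(T^{-1}\widetilde T)$.*

Statement (d) gives (2.2) in every unitarily invariant norm, so it implies (a). We prove the other three implications in turn.

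### 3.2. From the perturbation bound to commuting matrices

*Proof of (a) ⇒ (b).* Assume $Z_0=I$ and put $\mathfrak s=\mathfrak a\cap\mathfrak h^\perp$. Then $\mathfrak s\subseteq\nu_D$ for every positive diagonal $D$.

Let $\mathcal P_0$ be the open invariant set on which $\dim\nu_P$ is minimal, and let $\mathcal D_0$ be its set of diagonal elements. The pairs $(P,N)$ with $P\in\mathcal P_0$ and $N\in\nu_P$ form a smooth vector bundle $\mathcal N$. We claim that the map

$$\Phi:\mathcal H\times\mathcal D_0\times\mathfrak s\to\mathcal N,\qquad \Phi(X,D,S)=(XDX^T,\ XSX^{-1}),$$

is onto.

Given $(P,N)\in\mathcal N$, let $Q=e^{tN}P$ with $t>0$ small. By (a), there are diagonal matrices $D\sim P$ and $\widetilde D$, and an $X\in\mathcal H$, with $Q=X\widetilde DX^T$ and $\delta(D,\widetilde D)\le\delta(P,Q)$. The matrix $XDX^T$ lies in the orbit of $P$ and is at least as close to $Q$ as $P$ is. It therefore equals $P$. Hence $e^{tN}=X\widetilde DD^{-1}X^{-1}$. As $N$ is diagonalizable with real eigenvalues, $X^{-1}NX$ is diagonal. It also lies in $\mathfrak h^\perp$, which proves the claim.

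By Sard's theorem, $\Phi$ is a submersion at some point. By equivariance, we may take this point to be $(I,D,S)$, and the change of basis $D^{1/2}$ makes $D=I$. The derivative there is

$$(X,Y,S')\mapsto(X+X^T+Y,\ [X,S]+S'),\qquad X\in\mathfrak h,\ Y\in\mathfrak a,\ S'\in\mathfrak s .$$

Its first component covers all symmetric matrices in $\mathfrak g$. An element of $\nu_I$ with zero diagonal is orthogonal to every $X+X^T+Y$, and must therefore vanish.

The range of the derivative also contains $(0,N)$ for each $N\in\nu_I$, so $N=[X,S]+S'$ for some $X$ and $S'$. The matrix $[X,S]=N-S'$ lies in $\nu_I$ and has zero diagonal. Thus $N=S'$, and $\nu_I=\mathfrak s$ consists of diagonal matrices. ∎

### 3.3. From commuting matrices to the standard form

Assume (b). A change of basis makes $P=I$, and a further orthogonal one makes all matrices in $\mathfrak s:=\nu_I$ diagonal. By (2.3),

$$\mathfrak h\subseteq\mathfrak s^\perp,\qquad \mathfrak g=\mathfrak h+\mathfrak k+\mathfrak s. \tag{3.1}$$

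Let $\mathfrak a_0=\mathfrak a\cap\mathfrak s^\perp$. For each off-diagonal matrix unit $E_{ij}\in\mathfrak g$, we call $\gamma=E_{ii}-E_{jj}$ a *root* and write $E_\gamma=E_{ij}$. Then $[Y,E_\gamma]=\operatorname{tr}(\gamma Y)E_\gamma$ for $Y\in\mathfrak a$.

Split $\gamma=\gamma_0+\gamma_s$ with $\gamma_0\in\mathfrak a_0$ and $\gamma_s\in\mathfrak s$, and put $\bar\gamma=\gamma_0-\gamma_s$. It is essential that all roots have the same length:

$$\|\gamma_0\|_F^2+\|\gamma_s\|_F^2=2. \tag{3.2}$$

Let $\mathfrak z$ be the centralizer of $\mathfrak s$ in $\mathfrak g$, and let $\mathfrak v$ be the span of the $E_\gamma$ with $\gamma_s\ne0$. Then $\mathfrak g=\mathfrak z\oplus\mathfrak v$, and we denote the projection onto $\mathfrak v$ by $\pi$.

Fix $S_0\in\mathfrak s$ such that $\operatorname{tr}(\gamma S_0)\neq0$ whenever $\gamma_s\ne0$. The skew form

$$\omega(X,Y)=\operatorname{tr}(S_0[X,Y])=\operatorname{tr}([S_0,X]Y)$$

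vanishes if one argument is in $\mathfrak z$, and it is nondegenerate on $\mathfrak v$.

**Lemma 3.3.** *The space $\pi\mathfrak h$ equals its own $\omega$-orthogonal complement in $\mathfrak v$. After an orthogonal change of basis that fixes $\mathfrak s$ pointwise, we also have $\mathfrak a_0\subseteq\mathfrak h$.*

*Proof.* Since $[\mathfrak h,\mathfrak h]\subseteq\mathfrak h\subseteq\mathfrak s^\perp$, the form $\omega$ vanishes on $\pi\mathfrak h$. Hence $\dim\pi\mathfrak h\le\frac12\dim\mathfrak v$. By (3.1), $\mathfrak v=\pi\mathfrak h+\pi\mathfrak k$, and $\dim\pi\mathfrak k=\frac12\dim\mathfrak v$. So equality holds, which gives the first assertion. The sum $\pi\mathfrak h+\pi\mathfrak k$ is moreover direct.

Write $Y\in\mathfrak z$ as $X+K+S$ according to (3.1). Then $\pi X+\pi K=0$, so $X,K\in\mathfrak z$. Consequently, every symmetric matrix in $\mathfrak z$ is the symmetric part of an element of the Lie algebra

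$$\mathfrak b=(\mathfrak h\cap\mathfrak z)+\mathfrak s .$$

Let $\mathcal B$ be the connected group generated by $\mathfrak b$. Its orbit through $I$ is open among the positive definite matrices in $\mathfrak z$. Since $\mathcal B$ acts by isometries, this orbit contains a ball of fixed radius about each of its points. By connectedness, it contains all positive definite matrices in $\mathfrak z$. Every nonsingular $Z\in\mathfrak z$ is thus an element of $\mathcal B$ times an orthogonal $U\in\mathfrak z$, and

$$Z^{-1}\mathfrak bZ=U^T\mathfrak bU .$$

These conjugates of $\mathfrak b$ therefore form a compact set of subspaces.

Take $Z=e^{tY}$ with $Y=\operatorname{diag}(2,4,8,\dots)$ and let $t\to\infty$. The map $[Y,\cdot]$ is diagonalizable with real eigenvalues, so $Z^{-1}\mathfrak bZ$ converges to a subspace invariant under this map. By compactness, the limit is some $U^T\mathfrak bU$. We change basis by $U$, which preserves (3.1) and hence the first assertion.

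The kernel of $[Y,\cdot]$ is $\mathfrak a$, so $\mathfrak b$ now contains the diagonal part of each of its elements. Every diagonal matrix is the symmetric part, and hence the diagonal part, of an element of $\mathfrak b$. Therefore $\mathfrak a\subseteq\mathfrak b$, and $\mathfrak a_0\subseteq\mathfrak b\cap\mathfrak s^\perp=\mathfrak h\cap\mathfrak z$. ∎

The next lemma shows that $\mathfrak h$ can tie together at most two off-diagonal entries at a time. It uses the recursion operator of a pencil of skew forms, a device familiar from bi-Hamiltonian geometry.

**Lemma 3.4.** *Every root $\gamma$ is of exactly one of the following kinds:*

- *upper: $E_\gamma\in\mathfrak h$ and $E_{-\gamma}\notin\mathfrak h$;*
- *lower: $-\gamma$ is upper;*
- *full: $\gamma_s=0$ and $E_\gamma,E_{-\gamma}\in\mathfrak h$;*
- *linked: $E_\gamma,E_{-\gamma}\notin\mathfrak h$, the matrix $\bar\gamma\ne\gamma$ is a root, and $E_\gamma+c_\gamma E_{\bar\gamma}\in\mathfrak h$ for some $c_\gamma\ne0$.*

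*If $\gamma$ is linked, then so are $-\gamma$ and $\bar\gamma$, with $c_{-\gamma}=c_{\bar\gamma}=1/c_\gamma$. The algebra $\mathfrak h$ is spanned by $\mathfrak a_0$, the $E_\gamma$ with $\gamma$ upper or full, and the $E_\gamma+c_\gamma E_{\bar\gamma}$ with $\gamma$ linked.*

*Proof.* The diagonal part of any $X\in\mathfrak h$ lies in $\mathfrak a_0\subseteq\mathfrak h$. The off-diagonal part of $\mathfrak h$ is invariant under $[\mathfrak a_0,\cdot]$, so it splits according to the value of $\gamma_0$.

By (3.2), a root with $\gamma_s=0$ shares its value of $\gamma_0$ with no other root. For such a root, either $E_\gamma\in\mathfrak h$ or the corresponding entry vanishes on all of $\mathfrak h$. By (3.1), the latter cannot happen for both $\gamma$ and $-\gamma$. This settles the roots with $\gamma_s=0$. It also shows that $\mathfrak w:=\pi\mathfrak h$ is contained in $\mathfrak h$.

For $S\in\mathfrak s$, define a linear map on $\mathfrak v$ by

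$$R_SE_\gamma=\frac{\operatorname{tr}(\gamma S)}{\operatorname{tr}(\gamma S_0)}\,E_\gamma .$$

For $X,Y\in\mathfrak w$, we have $\omega(R_SX,Y)=\operatorname{tr}(S[X,Y])=0$. Lemma 3.3 then gives $R_S\mathfrak w\subseteq\mathfrak w$. Hence $\mathfrak w$ is the sum of its intersections with the joint eigenspaces of all maps $R_S$ and all $[Y,\cdot]$ with $Y\in\mathfrak a_0$.

Two roots $\gamma,\gamma'$ belong to the same joint eigenspace exactly when $\gamma'_0=\gamma_0$ and $\gamma'_s$ is parallel to $\gamma_s$. By (3.2), this means $\gamma'\in\{\gamma,\bar\gamma\}$. The eigenspaces are thus

$$V_\gamma=\operatorname{span}\{E_\gamma,E_{\bar\gamma}\},$$

where $E_{\bar\gamma}$ is omitted if $\bar\gamma$ is not a root.

The form $\omega$ pairs $E_\gamma$ only with $E_{-\gamma}$, with value $\operatorname{tr}(\gamma S_0)$. By Lemma 3.3, $\mathfrak w\cap V_{-\gamma}$ is the annihilator of $\mathfrak w\cap V_\gamma$ in $V_{-\gamma}$. There are two cases.

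If $\mathfrak w\cap V_\gamma$ is spanned by matrix units, then so is its annihilator, and exactly one of $E_\gamma,E_{-\gamma}$ lies in $\mathfrak w$.

Otherwise, $\mathfrak w\cap V_\gamma$ is the line through some $E_\gamma+cE_{\bar\gamma}$ with $c\neq0$. Since $\operatorname{tr}(\bar\gamma S_0)=-\operatorname{tr}(\gamma S_0)$, its annihilator is the line through $E_{-\gamma}+c^{-1}E_{-\bar\gamma}$. Both arguments include the case $\bar\gamma=-\gamma$. ∎

*Proof of (b) ⇒ (c).* Let $\mathfrak u$ be the span of the $E_\gamma$ with $\gamma$ upper. Let $\mathfrak l$ be the span of $\mathfrak a$ and the $E_\gamma$ with $\gamma$ full or linked. Put

$$\mathfrak f=\mathfrak h\cap\mathfrak l,\qquad \mathfrak m=\mathfrak s+\operatorname{span}\{E_\gamma-c_\gamma E_{\bar\gamma}:\ \gamma\text{ linked}\}.$$

By Lemma 3.4, $\mathfrak h=\mathfrak u\oplus\mathfrak f$ and $\mathfrak l=\mathfrak f\oplus\mathfrak m$. The second sum is orthogonal because $c_\gamma c_{-\gamma}=1$.

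The trace form is nondegenerate on $\mathfrak l$, and hence on $\mathfrak f$, while $\mathfrak u$ is orthogonal to $\mathfrak u+\mathfrak l$. It follows that $\mathfrak u=\mathfrak h\cap\mathfrak h^\perp$. By invariance of the trace form, $[\mathfrak u,\mathfrak h]\subseteq\mathfrak u$.

We first find the blocks. For indices in the same matrix of the tuple, write $i\preceq j$ if $i=j$ or $X_{ij}\ne0$ for some $X\in\mathfrak h$. By Lemma 3.4, any two such indices are comparable, and $i\not\preceq k$ holds exactly when $E_{ki}\in\mathfrak u$.

Suppose that $i\preceq j\preceq k$ but $i\not\preceq k$, so that the three indices are distinct. Choose $X\in\mathfrak h$ with $X_{ij}\ne0$. Then $[E_{ki},X]\in\mathfrak u$ has the nonzero entry $X_{ij}$ in position $(k,j)$. This gives $E_{kj}\in\mathfrak u$, contradicting $j\preceq k$. The relation is therefore transitive. After a permutation, $\mathfrak l$ consists of all block diagonal matrices and $\mathfrak u$ of all strictly block upper triangular matrices for some partition.

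We next find the involution. The space $\mathfrak f$ is now a Lie algebra, and its orthogonal complement $\mathfrak m$ in $\mathfrak l$ satisfies $[\mathfrak f,\mathfrak m]\subseteq\mathfrak m$. For $S\in\mathfrak s$ and linked $\gamma$,

$$[S,\ E_\gamma\pm c_\gamma E_{\bar\gamma}]=\operatorname{tr}(\gamma S)\,(E_\gamma\mp c_\gamma E_{\bar\gamma}).$$

Hence $[\mathfrak s,\mathfrak m]\subseteq\mathfrak f$ and $\mathfrak m=\mathfrak s+[\mathfrak f,\mathfrak s]$. For $X\in\mathfrak f$, $S\in\mathfrak s$, and $Y\in\mathfrak m$, the Jacobi identity gives

$$[[X,S],Y]=[X,[S,Y]]-[S,[X,Y]]\in\mathfrak f .$$

Thus $[\mathfrak m,\mathfrak m]\subseteq\mathfrak f$. The map $\tau$ that equals $+1$ on $\mathfrak f$ and $-1$ on $\mathfrak m$ is therefore an automorphism of $\mathfrak l$.

It remains to identify $\tau$. It preserves the center of $\mathfrak l$, and we let $\mathfrak c$ be its fixed space there. It also permutes the simple ideals $\mathfrak{sl}_m(\mathbb R)$ of the diagonal blocks. Every automorphism of $\mathfrak{sl}_m(\mathbb R)$ has the form $Y\mapsto CYC^{-1}$ or $Y\mapsto-CY^TC^{-1}$ with $C$ real, since the only nontrivial $m$-dimensional representations are the standard one and its dual. This leaves three cases.

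- If $\tau$ exchanges two blocks, a change of basis in one of them gives the quotient or product type.
- If $\tau Y=CYC^{-1}$ on a block, then $C^2=\pm I$ after scaling. A similarity gives the QR, CS, or Takagi type.
- If $\tau Y=-CY^TC^{-1}$ on a block, then $C^T=\pm C$. A congruence gives the hyperbolic or symplectic type.

These changes of basis preserve $\mathfrak u$ and $\mathfrak c$, so $\mathfrak h$ is standard. ∎

### 3.4. Existence and perturbation analysis

Let $\mathfrak h$ be standard. We show that (d) holds with $Z_0=I$.

Extend the involutions from Table 1 to all of $\mathfrak l$ by letting $\tau$ be $+1$ on $\mathfrak c$ and $-1$ on the orthogonal complement of $\mathfrak c$ in the center. Then $\tau$ is an automorphism that preserves $\mathfrak a$ and the trace form and commutes with transposition. Let $\mathfrak a_0$ and $\mathfrak s$ be its eigenspaces in $\mathfrak a$ for $+1$ and $-1$. Again $\mathfrak a_0\subseteq\mathfrak h\subseteq\mathfrak s^\perp$.

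**Lemma 3.5.** *For every positive diagonal $D$ and every $Q\in\mathcal P$, there is a diagonal $Q'\sim Q$ with $\delta(D,Q')\le\delta(D,Q)$.*

*Proof.* Take $S\in\mathfrak s$ outside a suitable finite union of hyperplanes. By the last column of Table 1, the off-diagonal matrix units in $\mathfrak l$ that commute with $S$ are:

- those in a QR block;
- the units $E_{i,q+i}$ and $E_{q+i,i}$ in a symplectic block;
- those within the last $p-q$ coordinates of a CS block.

All of these are fixed by $\tau$.

Let $D=e^S$ and $N\in\nu_D$. Since $N\perp\mathfrak u$, the matrix $N$ is block upper triangular. Since $ND$ is symmetric, $N\in\mathfrak l$, and then $N\perp\mathfrak h$ gives $\tau N=-N$.

Applying $\tau$ to $N^T=e^{-S}Ne^S$ gives $N^T=e^SNe^{-S}$. Hence $N$ commutes with $S$. Its off-diagonal part is both fixed and negated by $\tau$, so it vanishes. We conclude that $\nu_D=\mathfrak s$.

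Now choose $Q'\sim Q$ nearest to $D$. By invariance of $\delta$, the matrix $D$ is a point of its own orbit nearest to $Q'$. Hence $Q'=e^ND$ with $N\in\mathfrak s$, and $Q'$ is diagonal.

This proves the lemma for a dense set of $D\in e^{\mathfrak s}$. Since the orbit of $Q$ is closed, taking convergent subsequences proves it for all $D\in e^{\mathfrak s}$. Congruence with $e^{\mathfrak a_0}\subseteq\mathcal H$ gives all positive diagonal $D$. ∎

*Proof of (c) ⇒ (d).* By Lemma 3.5, every orbit contains a diagonal matrix. After a common congruence, it therefore suffices to consider a positive diagonal $D_0$ and a matrix $Q\in\mathcal P$.

Let $\mathcal K$ be the compact convex set of diagonal matrices whose diagonals are majorized by $\log\lambda(D_0^{-1}Q)$. For $\eta>0$, let $\mathcal K_\eta$ be its closed $\eta$-neighborhood in $\mathfrak a$. Let $P_t$, $0\le t\le1$, be the geodesic from $D_0$ to $Q$.

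Consider the set of $t$ for which some diagonal $D\sim P_t$ satisfies

$$\log D-\log D_0\in t\,\mathcal K_\eta. \tag{3.3}$$

It contains $0$ and is closed by properness. Suppose that its largest element $t$ is less than $1$, and take a corresponding $D$. The change of basis $D^{1/2}$ makes $D=I$. It preserves Lemma 3.5 and the inclusions $\mathfrak a_0\subseteq\mathfrak h\subseteq\mathfrak s^\perp$.

We then have $P_{t+\varepsilon}\sim e^{\varepsilon Y}$ for a fixed symmetric $Y$ with eigenvalues $\log\lambda(D_0^{-1}Q)$. Lemma 3.5 provides $X_\varepsilon\in\mathcal H$ such that

$$D_\varepsilon=X_\varepsilon e^{\varepsilon Y}X_\varepsilon^T=I+O(\varepsilon)$$

is diagonal. Thus $X_\varepsilon X_\varepsilon^T=I+O(\varepsilon)$.

The map $W\mapsto e^We^{W^T}$ from $\mathfrak h$ to the embedded orbit of $I$ is a submersion at $0$. We may therefore write $X_\varepsilon=e^WU$ with $W\in\mathfrak h$, $W=O(\varepsilon)$, and $U$ orthogonal. Expanding and taking diagonal parts gives

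$$\log D_\varepsilon-2\operatorname{diag}(W)=\varepsilon\operatorname{diag}(UYU^T)+O(\varepsilon^2).$$

By Schur's majorization theorem, the right-hand side lies in $\varepsilon\mathcal K_\eta$ for small $\varepsilon>0$. Since $\operatorname{diag}(W)\in\mathfrak a_0\subseteq\mathfrak h$, the left-hand side is the logarithm of a diagonal matrix in the orbit of $P_{t+\varepsilon}$. By convexity, (3.3) holds at $t+\varepsilon$, a contradiction.

So (3.3) holds at $t=1$. Letting $\eta\to0$ and using that the orbit of $Q$ is closed, we obtain a diagonal $D\sim Q$ with $\log D-\log D_0\in\mathcal K$. Taking square roots gives (d). ∎

**Remark 3.6.** If the conditions of Theorem 3.2 hold, then every orbit contains a diagonal $D$, and $\mathfrak s\subseteq\nu_D$ with equality when $\dim\nu_D$ is minimal. Hence (b) holds for almost every $P$. In exact arithmetic, existence can thus be decided with probability one by solving the linear system (2.3) for a random $P$ and testing commutators.

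**Remark 3.7.** An action is *hyperpolar* if some flat totally geodesic submanifold meets every orbit, always orthogonally. At a regular point, the tangent space of this submanifold is the normal space of the orbit, and flatness gives (b). Conversely, the proof of Lemma 3.5 shows that $e^{\mathfrak s}$ is such a submanifold. Theorem 3.2 therefore lists all closed subgroups of $\mathcal G$ that act hyperpolarly on $(\mathcal P,\delta)$. Taking $r=1$ and adjoining the positive scalars to $\mathcal H$ gives the list for $SL_n(\mathbb R)/SO(n)$.

## 4. Networks of matrices

We now allow rectangular and rank-deficient data. Let $\Gamma$ be a finite directed graph with a nonempty set $\mathcal E$ of *Euclidean* vertices. A *network* $M$ assigns a dimension $n_v$ to each vertex and a matrix $A_e\in\mathbb R^{n_w\times n_v}$ to each edge $e:v\to w$. Its *Euclidean dimension* is $\sum_{v\in\mathcal E}n_v$.

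Two networks are *equivalent* if they are related by $A_e\mapsto X_w^{-1}A_eX_v$ with all $X_v$ nonsingular. They are *isometric* if $X_v$ can also be taken orthogonal for all $v\in\mathcal E$. A class of networks is *admissible* if it is closed under equivalence, direct sums, and direct summands. Relations without transposes, such as $A_2A_1=0$ or $A^2=I$, define admissible classes. Indecomposability always refers to equivalence.

An endomorphism of $M$ is a family $(X_v)$ with $X_wA_e=A_eX_v$ for every edge. Let $\mathfrak h(M)\subseteq\mathfrak g$ be the algebra of restrictions of endomorphisms to $\mathcal E$, and let $\mathcal H(M)$ be the closed group of its nonsingular elements. Each of these extends to an invertible endomorphism: add to any extension the projection onto its generalized null space.

For $T\in\mathcal G$, let $M^T$ be the network obtained by transforming with $T$ at the Euclidean vertices. Every network equivalent to $M$ is isometric to some $M^T$. Moreover, $M^T$ and $M^{T'}$ are isometric exactly when $T\in\mathcal H(M)\,T'\,\mathcal O$, where $\mathcal O$ is the group of orthogonal tuples. A factorization (2.1) thus reduces $M^T$ to a fixed network with diagonal scalings.

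**Theorem 4.1.** *For an admissible class $\mathcal C$, the following are equivalent.*

(a) *$\mathcal H(M)$ has a nonexpansive generalized SVD for every $M\in\mathcal C$.*

(b) *Every $M\in\mathcal C$ is isometric to a direct sum of networks of Euclidean dimension at most $2$.*

(c) *Statement (b) holds with $2$ replaced by some constant $b$.*

(d) *Every direct sum $M\in\mathcal C$ of at most three pairwise inequivalent indecomposable networks satisfies*

$$\sum_{v\in\mathcal E}n_v^2\le2\dim\mathfrak h(M). \tag{4.1}$$

*In that case, (4.1) holds for every $M\in\mathcal C$.*

*Proof.* Clearly (b) implies (c). We first show that each of (a) and (c) implies (4.1) for every $M\in\mathcal C$.

Let $M_N$ be the sum of $N$ copies of $M$, written as a direct sum of indecomposables. Under (a), every tuple $T$ lies in $\mathcal H(M_N)\,T'\,\mathcal O$ with $T'=Z_0D$. Under (c), the Krull–Schmidt theorem matches the blocks of $M_N^T$ with groups of these indecomposables. The same inclusion then holds with a $T'$ having at most $b$ nonzero entries in each row.

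In both cases, $T'$ lies in one of finitely many linear spaces of dimension $O(N)$. Comparing dimensions gives

$$\tfrac12N^2\sum_{v\in\mathcal E}n_v^2\le N^2\dim\mathfrak h(M)+O(N),$$

and (4.1) follows.

Now assume (d), and let $M\in\mathcal C$. It is equivalent to $M_0=\bigoplus_iY_i^{\oplus m_i}$ with pairwise inequivalent indecomposables $Y_i$. Summands of Euclidean dimension zero split off and can be ignored.

Put $\mathcal A=\mathfrak h(\bigoplus_iY_i)$. Its quotient by its radical is a product of real division algebras $\mathbb D_i$, of dimensions $d_i$. By Wedderburn's principal theorem, we may regard $\mathbb D_i$ as a subalgebra of $\mathfrak h(Y_i)$.

In each Euclidean space, choose a composition series for $\mathcal A$ and split it under the semisimple algebra $\prod_i\mathbb D_i$. In adapted bases, this algebra is block diagonal and the radical lies in the strictly block upper triangular space $\mathfrak u$. Each diagonal block belongs to one $Y_i$ and has size $d_i$. Let $l_i\geq1$ be the total number of blocks belonging to $Y_i$.

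Let $\mathfrak u_{ij}$ be the part of $\mathfrak u$ with rows in $Y_i$ and columns in $Y_j$. Let $c_{ij}\ge0$ be the codimension of $\mathcal A\cap\mathfrak u_{ij}$ in $\mathfrak u_{ij}$. Counting entries, we see that (4.1) for $\bigoplus_{i\in I}Y_i$ reads

$$\sum_{i\in I}d_i(2-l_id_i)\ \ge\ 2\sum_{i,j\in I}c_{ij}. \tag{4.2}$$

We apply this inequality to sets of one, two, and three indices.

- For $|I|=1$, it gives $c_{ii}=0$ and $(d_i,l_i)\in\{(1,1),(1,2),(2,1)\}$. The corresponding terms on the left are $1,0,0$.
- For $|I|=2$, it shows that $c_{ij}+c_{ji}>0$ is possible only if both indices have type $(1,1)$. We then call them *partners*.
- For $|I|=3$, it shows that no index has two partners.

The blocks of partners $i,j$ lie in the same Euclidean space, say with $i$ first, and $\mathcal A$ vanishes in both positions joining them. These blocks are adjacent. Otherwise a block of some other $Y_k$ would lie between them, and $\mathfrak u_{ij}=\mathfrak u_{ik}\mathfrak u_{kj}$ would be contained in $\mathcal A$.

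Restore the multiplicities $m_i$ and merge the blocks of partners. Then $\mathfrak h(M_0)$ contains all strictly block upper triangular matrices. Its block diagonal part is a direct sum of algebras of the forms

$$\mathbb R^{m\times m},\qquad\{(Y,Y):Y\in\mathbb R^{m\times m}\},\qquad\mathbb C^{m\times m},\qquad\mathbb R^{p\times p}\oplus\mathbb R^{q\times q}.$$

Apart from block scalars, these are the QR, quotient, Takagi, and CS types. Theorem 3.2 gives (a).

In the bases of Table 1, each coordinate belongs to one copy of some $Y_i$, except in a CS block. There, coordinates $k$ and $q+k$, for $k\le q$, together span the Euclidean parts of one copy of each partner. Hence $M_0^D$ splits into networks of Euclidean dimension at most $2$ for every positive diagonal $D$. As $M$ is isometric to some $M_0^D$, we obtain (b). ∎

A *fork* is a path $v_1,\dots,v_k$, with $k\ge1$, together with two further leaves attached to $v_k$.

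**Corollary 4.2.** *Let $\Gamma$ be connected, with $\mathcal E\ne\emptyset$. There is a constant $b$ such that every network on $\Gamma$ is isometric to a direct sum of networks with all $n_v\le b$ if and only if, ignoring edge directions, one of the following holds:*

(i) *$\Gamma$ is a path, and $\mathcal E$ consists of one or both of its ends;*

(ii) *$\Gamma$ is a fork, and $\mathcal E=\{v_1\}$.*

*One can take $b=1$ in case (i) and $b=2$ in case (ii). In both cases, every $\mathcal H(M)$ has a nonexpansive generalized SVD.*

The decompositions for paths are due to De Moor and Zha [8].

*Proof.* Suppose that $b$ exists. For dimensions $Nn_v$, the direct sums in question depend on $O(N)$ parameters. Comparing the dimension of the data with that of the transformation group gives

$$q(n):=\sum_{v\notin\mathcal E}n_v^2+\tfrac12\sum_{v\in\mathcal E}n_v^2-\sum_{e:v\to w}n_vn_w\ \ge\ 0$$

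for all nonnegative integer vectors $n$.

If the form of a subgraph is nonpositive at a positive integer vector $n$, that subgraph must be all of $\Gamma$. Indeed, a further edge between its vertices would make $q(n)<0$. A further neighboring vertex $w$, with unit vector $e_w$, would give $q(2n+e_w)<0$.

A path with exactly its two ends Euclidean has $q(1,\dots,1)=0$. If $|\mathcal E|\ge2$, a shortest path between Euclidean vertices is therefore all of $\Gamma$.

Let $\mathcal E=\{v_1\}$. A cycle has $q(1,\dots,1)\le0$, so it would be all of $\Gamma$. It would then contain $v_1$ and make $q$ negative. Hence $\Gamma$ is a tree. It is either a path starting at $v_1$ or contains a fork starting at $v_1$. A fork has $q(2,\dots,2,1,1)=0$, so it is all of $\Gamma$.

For the converse, we use Gabriel's theorem [3, 14]. On a Dynkin graph, the indecomposable networks correspond bijectively to the positive roots through their dimension vectors, and their endomorphisms are scalar. On a path, the roots are the indicator vectors of intervals. On a fork, all entries are at most $2$, and the entry at $v_1$ is at most $1$. In particular, two inequivalent indecomposables $Y,Y'$ share at most one Euclidean vertex.

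Call $Y,Y'$ a *bad pair* if they share a Euclidean vertex $v$ and all homomorphisms between them vanish at $v$. For a sum of pairwise inequivalent indecomposables, direct counting gives

$$2\dim\mathfrak h-\sum_{v\in\mathcal E}n_v^2\ \ge\ \#\{\text{summands of Euclidean dimension }1\}-2\,\#\{\text{bad pairs}\}.$$

Given a bad pair, add a vertex $v_0$ of dimension one and an edge $v_0\to v$ with matrix $(1,1)^T$ to $Y\oplus Y'$. Any endomorphism of the extended network has the same scalar component on $Y$, $Y'$, and $v_0$. It is thus a scalar plus a nilpotent map, and the extended network is indecomposable. Its dimension vector is a positive root with entry $2$ at $v$.

The extension of a path is a path, which has no such root. Paths therefore have no bad pairs. The extension of a fork is a Dynkin graph of type $D$, whose only such root is $(1,2,\dots,2,1,1)$. In that case $Y$ determines $Y'$, so the bad pairs are disjoint.

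In both cases (4.1) holds, and Theorem 4.1 applies. The blocks constructed in its proof are single indecomposables or bad pairs, which gives the stated values of $b$. ∎

## 5. Examples

**Example 5.1 (the RSVD).** The triplet in (1.1) is the path

$$\mathbb R^\ell\xrightarrow{\,B\,}\mathbb R^m\xleftarrow{\,A\,}\mathbb R^n\xrightarrow{\,G\,}\mathbb R^d$$

with Euclidean ends. Suppose that we also require $Z$ or $W$ to be orthogonal, or attach a further matrix at $\mathbb R^m$ or $\mathbb R^n$. The graph then leaves the list in Corollary 4.2. For general data, no such decomposition exists, even if blocks of any fixed size are accepted. In particular, the nonorthogonal factors in the analysis of [15] cannot be removed by passing to a block version of the RSVD.

**Example 5.2 (multiple views).** Canonical correlation analysis of two views is the fork with $k=1$. The fork with $k=2$ treats two views $A_1,A_2$ together with a noise factor $B$ on the samples. It gives

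$$B=ZD_BU^T,\qquad A_1=ZD_1W_1^T,\qquad A_2=ZD_2W_2^T,$$

with $U$ orthogonal, $Z,W_1,W_2$ nonsingular, and conformal blocks of size at most $2\times2$. Three views are excluded by Corollary 4.2.

Likewise, the group $\{\operatorname{diag}(Z,Z,Z)\}$ with $m\times m$ blocks has no nonexpansive generalized SVD for any $m\ge2$. Its trace form is nondegenerate, which forces $\mathfrak u=0$, and no row of Table 1 links three blocks.

**Example 5.3 (the role of the perturbation bound).** Condition (2.2) cannot be omitted from Theorem 3.2. Let $\mathcal H'$ consist of the matrices $\operatorname{diag}(X,x)$ with $X\in\mathbb R^{2\times2}$, $\det X>0$, and $x>0$. Let $\mathcal H$ be the subgroup with $\det X=x=1$.

The group $\mathcal H'$ is of CS type. In the basis of Table 1, it contains the matrices $\operatorname{diag}(a,a,b)$ with $a,b>0$, for which $(\det X,x)=(ab,a)$. Every element of $\mathcal H'$ is thus an element of $\mathcal H$ times a positive diagonal matrix, so the factorization (2.1) exists for $\mathcal H$.

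However, $\mathfrak h$ is not standard in any basis. Its trace form is nondegenerate, which forces a single block. The only three-dimensional fixed algebras of block size three in Table 1 are hyperbolic and act irreducibly, whereas $\mathfrak h$ does not.

## 6. Conclusions

We have classified the closed groups of real matrices for which a generalized SVD with the relative perturbation bound (2.2) exists. Each such decomposition is assembled from a block QR step, block scalings, and six classical decompositions, and it satisfies the bound in every unitarily invariant norm. For admissible classes of networks, the bound follows from the existence of any decomposition with bounded blocks, which is decided by a dimension count on at most three indecomposables. The RSVD belongs to one of only two families of connected, relation-free graphs with an orthogonal factor and such a decomposition.

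We have not treated complex or quaternion data, or the numerical computation of the factors. The classification of groups that admit (2.1) without (2.2) is also not settled here.

## References

[1] J. Berndt, J. C. Díaz-Ramos, and H. Tamaru, *Hyperpolar homogeneous foliations on symmetric spaces of noncompact type*, J. Differential Geom., 86 (2010).

[2] J. Berndt and H. Tamaru, *Cohomogeneity one actions on symmetric spaces of noncompact type*, J. Reine Angew. Math., 683 (2013).

[3] I. N. Bernstein, I. M. Gelfand, and V. A. Ponomarev, *Coxeter functors and Gabriel's theorem*, Russian Math. Surveys, 28 (1973).

[4] R. Bhatia, *Positive Definite Matrices*, Princeton University Press, 2007.

[5] V. M. Bondarenko, V. Futorny, T. Klimchuk, V. V. Sergeichuk, and K. Yusenko, *Systems of subspaces of a unitary space*, Linear Algebra Appl., 438 (2013).

[6] J. Dadok, *Polar coordinates induced by actions of compact Lie groups*, Trans. Amer. Math. Soc., 288 (1985).

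[7] B. De Moor and G. H. Golub, *The restricted singular value decomposition: Properties and applications*, SIAM J. Matrix Anal. Appl., 12 (1991).

[8] B. De Moor and H. Zha, *A tree of generalizations of the ordinary singular value decomposition*, Linear Algebra Appl., 147 (1991).

[9] H. Derksen and J. Weyman, *Generalized quivers associated to reductive groups*, Colloq. Math., 94 (2002).

[10] J. C. Díaz-Ramos, M. Domínguez-Vázquez, and T. Otero, *Cohomogeneity one actions on symmetric spaces of noncompact type and higher rank*, Adv. Math., 428 (2023).

[11] M. Domínguez-Vázquez, *Canonical extension of submanifolds and foliations in noncompact symmetric spaces*, Int. Math. Res. Not., 2015.

[12] A. Edelman and S. Jeong, *Fifty three matrix factorizations: A systematic approach*, SIAM J. Matrix Anal. Appl., 44 (2023).

[13] M. Flensted-Jensen, *Spherical functions on a real semisimple Lie group. A method of reduction to the complex case*, J. Funct. Anal., 30 (1978).

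[14] P. Gabriel, *Unzerlegbare Darstellungen I*, Manuscripta Math., 6 (1972).

[15] P. Y. Gidisu and M. E. Hochstenbach, *A restricted SVD type CUR decomposition for matrix triplets*, arXiv:2204.02113, 2022.

[16] A. Kollross, *A classification of hyperpolar and cohomogeneity one actions*, Trans. Amer. Math. Soc., 354 (2002).

[17] A. Kollross, *Duality of symmetric spaces and polar actions*, J. Lie Theory, 21 (2011).

[18] A. Kollross, *Hyperpolar actions on reducible symmetric spaces*, Transform. Groups, 22 (2017).

[19] A. S. Lewis, *Group invariance and convex matrix analysis*, SIAM J. Matrix Anal. Appl., 17 (1996).

[20] S. P. Ponnapalli, M. A. Saunders, C. F. Van Loan, and O. Alter, *A higher-order generalized singular value decomposition for comparison of global mRNA expression from multiple organisms*, PLoS ONE, 6 (2011).

[21] V. Sanmartín-López and I. Solonenko, *Classification of cohomogeneity-one actions on symmetric spaces of noncompact type*, preprint, 2025.

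[22] V. V. Sergeichuk, *Classification problems for systems of forms and linear mappings*, Math. USSR-Izv., 31 (1988).

[23] C. F. Van Loan, *Generalizing the singular value decomposition*, SIAM J. Numer. Anal., 13 (1976).

[24] H. Zha, *The restricted singular value decomposition of matrix triplets*, SIAM J. Matrix Anal. Appl., 12 (1991).
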